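\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bR}{\overline{\mathcal{R}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Flicker and stable 90 degrees illusions in the Ring Model of orientation tuning}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

The Ring Model of a hypercolumn of V1 can have a tuning curve peaked at a right angle to the stimulus, which Veltz and Faugeras called the 90 degrees illusion. At constant contrast this symmetric, single-peaked state is always unstable. We ask whether it can become stable when the contrast varies periodically, while the contrast stays positive and the stimulus never rotates. We consider smooth even connectivity functions with a positive dominant first Fourier mode and a strict, nondegenerate global maximum at zero orientation difference. Within this class, stabilization is possible if and only if the connectivity is not a monotone function of the orientation difference. In the nonmonotone case, for every sufficiently high gain, we construct a threshold and a contrast waveform that exchange the roles of the two tuning curves for weakly tuned inputs. The orthogonal one becomes exponentially stable and the correct one unstable, and both keep a single peak at all times. For a two-mode connectivity with positive dominant first mode, the exact condition on the Fourier coefficients is $J_2>J_1/4$. The waveform is specially designed, and we obtain no physiological bound on its speed or on the gain.

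\section*{Author Summary}

A pendulum can balance upside down if its support is shaken. We look for a similar effect in a standard model of orientation selectivity. The upside-down position is a pattern of activity that reports a horizontal grating when a vertical one is shown, and the shaking is a flicker of the contrast. For the usual kind of circuit, the outcome depends on one feature of the connections. If they become steadily more inhibitory as two preferred orientations move apart, no flicker stabilizes the false report. If instead inhibition is strongest at an oblique angle, and the neurons respond steeply enough, a suitable flicker and firing threshold make a weakly tuned stimulus repel the activity. The network then settles on the perpendicular orientation.

\section*{Introduction}

The Ring Model \cite{BY,HS} explains the sharp orientation tuning of cortical cells by recurrent interactions that act on a weakly tuned thalamic input. We label a population by twice its preferred orientation, $x\in\T=\R/2\pi\mathbb Z$. The stimulus is at $x=0$, so the orthogonal orientation is $x=\pi$. With the membrane time constant as unit of time, the voltage form of the model is
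\begin{equation}\label{eq:ring}
\dot V=-V+J\cdot S(\lambda V)+\varepsilon(t)\,(1-\beta+\beta\cos x)-\theta,
\qquad J\cdot f(x)=\int_\T J(x-y)f(y)\frac{dy}{2\pi}.
\end{equation}
Here $S(v)=1/(1+e^{-v})$, $\lambda>0$ is the gain, $\theta$ the threshold and $\beta\in(0,1]$ the anisotropy of the input. A \emph{contrast} $\varepsilon$ will always be a continuous, strictly positive, periodic function. The connectivity is an even $C^\infty$ function
\[
J(x)=J_0+\sum_{n\ge1}J_n\cos nx ,
\]
and the eigenvalues of the operator $J$ are $J_0$ and the $J_n/2$.

For constant contrast, Veltz and Faugeras \cite{VF} computed two tuning curves, one peaked at the stimulus and one at a right angle to it. They presented the second as a stable neural illusion, and designed time-dependent stimuli that lead to it. This curve exists, but it is unstable to rotations. In their one-mode model this can be read off the phase equation in \cite[Eq.~(7)]{VF}, and it agrees with the classical pinning of a bump at the maxima of a static input \cite{BY,KE}. The instability is easy to miss in a simulation, because it is slow and does not affect reflection-symmetric states.

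Their idea of using the time course of the stimulus suggests a further question. \emph{Can the contrast alone make the illusion stable, and if so, for which connectivities?} There is reason to doubt it. The input favors the true orientation at every instant, and the model has no inertia, adaptation or delay.

We answer this question under two assumptions on the connectivity:
\begin{itemize}
\item[(H1)] $J_1>0$, $J_1>2J_0$, and $J_1>J_n$ for all $n\ge2$;
\item[(H2)] $J(x)<J(0)$ for all $x\ne0$ in $\T$, and $J''(0)<0$.
\end{itemize}
The first is the requirement, stressed in \cite{VF}, that the first mode bifurcate first. The second says that excitation is strongest between cells with the same preference. Under (H1) and (H2), the illusion can be stabilized exactly when $J$ is not monotone on $[0,\pi]$ (Theorem~\ref{thm:main}). Since $J_1>0$, monotone here means nonincreasing.

The analogy with Kapitza's pendulum \cite{Kap} motivates the question. We also borrow the technique of dither \cite{ZS}, in which a fast uniform signal reshapes a nonlinearity. Dither alone is not enough, because the instability at constant contrast holds for every increasing nonlinearity. The main step is to find a \emph{sequence} of effective nonlinearities that turns a small rotation of the tuning curve into a rotation of the opposite sign, without ever creating a second peak.

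\section*{Materials and Methods}

\subsection*{Periodic tuning curves and their linearization}

The phase space is $C(\T)$. A $T$-periodic solution of an equation $\dot V=-V+g$ satisfies
\begin{equation}\label{eq:rep}
V(t)=\int_{-\infty}^te^{s-t}g(s)\,ds .
\end{equation}
Periodic solutions of \eqref{eq:ring} are therefore smooth in $x$. A \emph{periodic tuning curve peaked at $0$} is a solution with the period $T$ of the contrast that is even in $x$ and satisfies $V_x<0$ on $(0,\pi)$ at all times. If instead $V_x>0$ on $(0,\pi)$ at all times, we call it a \emph{90 degrees illusion}.

The linearization about such a solution has the form
\begin{equation}\label{eq:lin}
\dot v=-v+J\cdot(mv),
\end{equation}
with $m=\lambda S'(\lambda V)$. More generally, we call \emph{slope} any continuous function $m(x,t)\ge0$ that is even in $x$. Let $\Phi(t,s)$ be the propagator of \eqref{eq:lin}, and let $M=\Phi(T,0)$. These operators preserve parity, and $e^{t-s}\Phi(t,s)-\mathrm{Id}$ maps $C(\T)$ boundedly into every $C^r(\T)$. In particular $M$ has the same spectrum, with the same multiplicities, on $C(\T)$ and on $C^1(\T)$. The solution is called \emph{stable} if the spectral radius of $M$ is less than $1$, which implies local exponential attraction. It is called \emph{unstable} if this radius exceeds $1$.

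We say that a $T$-periodic slope is \emph{reversing} if it has the following three properties.
\begin{itemize}
\item[(C1)] The number $1$ is an algebraically simple eigenvalue of $M$, and the rest of the spectrum lies in the open unit disc.
\item[(C2)] The corresponding periodic solution of \eqref{eq:lin} can be written $w=p(x,t)\sin x$, with $p$ continuous, even in $x$, and strictly positive.
\item[(C3)] If $\psi$ is the left eigenvector normalized by $\psi(w(\cdot,0))=1$, then
\[
\int_0^TZ(t)\,dt<0,\qquad\text{where } Z(t)=\psi\big(\Phi(T,t)\sin\big).
\]
\end{itemize}
Note that $\psi$ vanishes on even functions. When $w=-V_x$ is the rotation mode of a tuning curve, $Z(t)$ is the lasting rotation caused by a unit push at time $t$. Condition (C3) then says that the curve moves against a steady push.

\subsection*{Reduction to odd perturbations}

Let $X=C[0,\pi]$, identified with the even continuous functions on $\T$. Put
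\[
k_y(x)=k(x,y)=\frac{J(x-y)-J(x+y)}{\sin x\,\sin y},\qquad d\omega(y)=\sin^2y\,\frac{dy}{2\pi}\quad\text{on }[0,\pi].
\]
The numerator vanishes when $x$ or $y$ is a multiple of $\pi$, so $k$ is smooth. It is also symmetric, and even in each variable. For a finite measure $\nu$ on $[0,\pi]$ we write $K\nu=\int k_y\,d\nu(y)$, and for $f\in X$ we write $Kf=K(f\omega)$. Then
\begin{equation}\label{eq:odd}
J\cdot(f\sin)=(Kf)\sin .
\end{equation}

The shape of $J$ enters through two facts. First,
\begin{equation}\label{eq:mono}
k\ge0\quad\Longleftrightarrow\quad J\text{ is nonincreasing on }[0,\pi].
\end{equation}
Indeed, $|x-y|\le\min(x+y,2\pi-x-y)$ on $[0,\pi]^2$. Conversely, any pair $0\le a<b\le\pi$ can be written $a=x-y$, $b=x+y$ with $x,y\in(0,\pi)$. Second, $k(y,y)=(J(0)-J(2y))/\sin^2y$, with the value $-2J''(0)$ at both endpoints. Thus (H2) gives
\begin{equation}\label{eq:diag}
k(y,y)>0\qquad\text{for all }y\in[0,\pi].
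\end{equation}

\subsection*{A reference slope}

\begin{lemma}\label{lem:base}
Assume (H1), and let $m_0=1+\delta\sin^2x$ with $\delta>0$ small. The operator $Wv=J\cdot(m_0v)$ has real spectrum. Its largest eigenvalue $\gamma$ is positive and simple, with eigenfunction $p_0\sin$, where $p_0$ is smooth, even and strictly positive.
\end{lemma}

\begin{proof}
The operator $W$ is similar to $\sqrt{m_0}\,J\sqrt{m_0}$, which is compact and self-adjoint on $L^2(\T)$ and preserves parity. At $\delta=0$ the largest eigenvalue $J_1/2$ is simple in each parity class, with eigenfunctions $\sin$ and $\cos$. The derivatives of these two eigenvalues at $\delta=0$ are $3J_1/8$ and $J_1/8$ respectively, so the odd one is larger for small $\delta>0$. As $\delta\to0$ its eigenfunction tends to $\sin$ in $L^2$, hence in $C^1$ because $J$ is smoothing. Therefore $p_0\to1$ uniformly.
\end{proof}

We fix such a $\delta$. Let $E_s$ be the group on $X$ generated by $f\mapsto K(m_0f)$, and set
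\[
\psi_0(f)=\frac{\int fp_0m_0\,d\omega}{\int p_0^2m_0\,d\omega}.
\]
By \eqref{eq:odd} and Lemma~\ref{lem:base}, $e^{-\gamma s}E_s$ converges in operator norm to $f\mapsto\psi_0(f)p_0$ as $s\to\infty$. Since $K(m_0p_0)=\gamma p_0$, we have
\begin{equation}\label{eq:psik}
\psi_0(k_y)=\frac{\gamma\,p_0(y)}{\int p_0^2m_0\,d\omega}>0\qquad\text{for all }y\in[0,\pi].
\end{equation}

Consider the linear forms
\[
\ell_{s,x}(f)=e^{-\gamma s}(E_sf)(x),\qquad \ell_{\infty,x}(f)=\psi_0(f)p_0(x).
\]
They are uniformly bounded, and for each $f$ the value $\ell_{s,x}(f)$ is continuous on the compact set $[0,\infty]\times[0,\pi]$. Hence
\[
\cO=\{p\in X:\ \ell_{s,x}(p)>0\text{ for all }(s,x)\in[0,\infty]\times[0,\pi]\}
\]
is an open convex cone. It consists of strictly positive functions, contains $p_0$, and is mapped into itself by $E_s$ for $s\ge0$. With $-V_x=p\sin$, it describes the tuning curves that keep a single peak while they relax under the reference slope.

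\section*{Results}

\begin{theorem}\label{thm:main}
Let $J$ be smooth and even, and assume (H1) and (H2). Equation \eqref{eq:ring} has a stable 90 degrees illusion, for some $\lambda,\theta,\beta$ and some contrast, if and only if $J$ is not monotone on $[0,\pi]$.

If $J$ is not monotone, there are $T>0$ and $\lambda_0$, depending only on $J$, with the following property. For every $\lambda\ge\lambda_0$ there are a threshold $\theta$, a $T$-periodic contrast $\varepsilon$ and constants $\beta_0,C>0$ such that \eqref{eq:ring} with $\beta=0$ has a periodic tuning curve $V_0$ peaked at $0$, and for all $0<\beta<\beta_0$:
\begin{enumerate}
\item $V_0(x-\pi,t)$ continues to a stable 90 degrees illusion $V^\perp_\beta$;
\item $V_0(x,t)$ continues to an unstable periodic tuning curve peaked at $0$;
\item if $C\beta\le|\varphi|\le\pi$, the solution with initial condition $V_0(x-\varphi,0)$ converges to $V_\beta^\perp$.
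\end{enumerate}
\end{theorem}

By rotation equivariance, the same contrast works for a stimulus of any orientation. We first prove the obstructions. We then construct a reversing slope, and finally produce a reversing slope by means of a contrast.

\subsection*{When the illusion cannot be stable}

The next proposition uses neither (H1) nor (H2). Part (a) is the familiar pinning argument, included for completeness.

\begin{proposition}\label{prop:no}
Let $\lambda>0$, $\theta\in\R$ and $\beta\in(0,1]$ be arbitrary.
\begin{itemize}
\item[(a)] At constant contrast, every stationary 90 degrees illusion is unstable.
\item[(b)] If $J$ is nonincreasing on $[0,\pi]$, every 90 degrees illusion is unstable, whatever the contrast.
\item[(c)] If $J_1>0$ and $J_n\le0$ for all $n\ge2$, no 90 degrees illusion is stable, whatever the contrast.
\end{itemize}
\end{proposition}

\begin{proof}
The odd function $h=V_x$ is positive on $(0,\pi)$ and satisfies
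\begin{equation}\label{eq:h}
\dot h=-h+J\cdot(mh)-\beta\varepsilon(t)\sin x .
\end{equation}

(a) The operator $Av=-v+J\cdot(mv)$ is self-adjoint for the weight $m>0$, and
\[
\int mh\,Ah=\beta\varepsilon\int mh\sin>0 .
\]
As $A+\mathrm{Id}$ is compact, $A$ has a positive eigenvalue.

(b) By \eqref{eq:odd} and \eqref{eq:mono}, $\Phi(t,s)$ preserves the cone of odd functions that are nonnegative on $[0,\pi]$, and $\Phi(t,s)\sin\ge e^{s-t}\sin$ there. On $[0,\pi]$, $h(0)$ is at most a constant times $\sin$. By periodicity we get
\[
Mh(0)=h(0)+\beta\int_0^T\varepsilon(t)\,\Phi(T,t)\sin\,dt\ \ge\ (1+c)\,h(0)\quad\text{on }[0,\pi]
\]
for some $c>0$. Iteration shows that the spectral radius is at least $1+c$.

(c) Fix $s$ and let $v(t)=e^{t-s}\Phi(t,s)\sin$. Then $v=J\cdot a$, where $a$ is the odd function defined by $a(s)=(2/J_1)\sin$ and $\dot a=mv$. The quantity $\int a\,J\cdot a$ is positive at time $s$, and its derivative is $2\int mv^2\ge0$. Because $J_n\le0$ for $n\ge2$, the first sine coefficient of $a$ cannot vanish for $t\ge s$. Hence $\int v\sin>0$ for $t\ge s$. If $V$ were stable, \eqref{eq:h} would give $h(t)=-\beta\int_{-\infty}^t\varepsilon(s)\Phi(t,s)\sin\,ds$. Then $\int h\sin<0$, a contradiction.
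\end{proof}

Part (b) is the ``only if'' half of Theorem~\ref{thm:main}. Part (c) completes the picture for two modes.

\begin{corollary}\label{cor:two}
Let $J=J_0+J_1\cos x+J_2\cos2x$ with $J_1>\max(0,2J_0,J_2)$. A stable 90 degrees illusion exists for some parameters and some contrast if and only if $J_2>J_1/4$.
\end{corollary}

\begin{proof}
We have $J'(x)=-\sin x\,(J_1+4J_2\cos x)$. If $J_2>J_1/4$, then $J$ satisfies (H2) and is not monotone, so Theorem~\ref{thm:main} applies. Proposition~\ref{prop:no}(b) covers $0\le J_2\le J_1/4$, and (c) covers $J_2<0$.
\end{proof}

For $J_2<-J_1/4$ the function $J$ is not monotone, and yet there is no stable illusion. So (H2) cannot simply be dropped from the theorem.

\subsection*{Reversing a rotation, case of two modes}

The following example is not needed in the proof, but it shows the mechanism. Ignore the leak, write the rotation mode as $p\sin$, and write an odd perturbation as $u\sin$. The ratio $u(y)/p(y)$ is the displacement of the level set $\{\pm y\}$ of the tuning curve. A steep sigmoid whose threshold is held at that level senses only this displacement. It changes the pair according to
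\begin{equation}\label{eq:move}
(p,u)\longmapsto\Big(p+\sigma k_y,\ u+\sigma\frac{u(y)}{p(y)}k_y\Big),\qquad\sigma\ge0 .
\end{equation}

Take $J_2=3J_1/4$, so that $k=2J_1(1+3\cos x\cos y)$. Represent an affine function of $\cos x$ by its values at $0$ and $\pi$. Then $k_0$ and $k_\pi$ are positive multiples of $(2,-1)$ and $(-1,2)$. We make three moves, and apply the push $u=(1,1)$ after the first:
\[
\begin{array}{c|cccc}
 &\text{start}&y=\pi&y=0&y=\pi\\ \hline
p&(4,4)&(1,10)&(19,1)&(13,13)\\
u& &(1,1)&(19,-8)&(67,-104)
\end{array}
\]
The function $p$ stays positive and recovers its initial shape. Meanwhile the first Fourier coefficient of $u\sin$ has gone from $1$ to $-37/2$. The last two moves act where $p$ is small, that is, where the tuning curve is almost flat and its level sets are easily displaced.

\subsection*{Reversing a rotation, arbitrary number of modes}

From now on we assume (H1), (H2), and that $J$ is not monotone. A \emph{control} is a $C^\infty$ slope $m(x,s)$, $0\le s\le L$, that vanishes for $s$ near $0$ and $L$. Controls can be concatenated. Any smooth slope can be made into a control by a change of time, without changing the orbits of
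\begin{equation}\label{eq:control}
\partial_sf=K(mf).
\end{equation}
Let $G(s,s')$ be the propagator of \eqref{eq:control} on $X$. We call a control \emph{admissible} if $G(s,0)p_0\in\cO$ for all $s\in[0,L]$, and we define
\[
\cR=\big\{\big(G(L,0)p_0,\ c\,G(L,s_*)\one\big):\ m\text{ admissible on }[0,L],\ s_*\in[0,L],\ c>0\big\}.
\]
Here $\one$ is the constant function $1$, and $s_*$ is the time of the push. Let $\bR$ be the closure of $\cR$ in $X\times X$. The zero control gives $(p_0,\one)\in\cR$.

\begin{proposition}\label{prop:key}
There is a pair $(p,u)\in\cR$ with $\psi_0(u)<0$.
\end{proposition}

We begin with the operations that preserve $\bR$.

\begin{lemma}\label{lem:rules}
Let $(p,u)\in\bR$.
\begin{itemize}
\item[(R1)] The pairs $(p,\one)$, $(p,cu)$ for $c>0$, and $(E_sp,E_su)$ for $s\ge0$ belong to $\bR$.
\item[(R2)] Let $\nu\ge0$ be a finite measure, and suppose that $p$ and $p+K\nu$ belong to $\cO$. Then $(p+K\nu,u_1)\in\bR$, where $u_0=u$ and
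\[
\partial_su_s=K\Big(\frac{u_s}{p+sK\nu}\,\nu\Big),\qquad 0\le s\le1 .
\]
\item[(R3)] If $p\in\cO$, $\sigma>0$ and $p+\sigma k_y\in\overline\cO$, the image of $(p,u)$ under \eqref{eq:move} belongs to $\bR$.
\item[(R4)] If $p(z)=0$, then $k_z$ takes a negative value. If in addition $u(z)\neq0$, $\sigma>0$ and $p+\sigma k_z\in\cO$, then $(p+\sigma k_z,\,u(z)k_z)\in\bR$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $(p^n,u^n)\in\cR$ converging to $(p,u)$. Each $p^n$ is smooth and belongs to $\cO$.

(R1) These operations are continuous, and they preserve $\cR$: take $s_*=L$, change $c$, or append the slope $m_0$.

(R2) Choose smooth functions $\alpha_n\ge0$, compactly supported in $(0,\pi)$, with $\alpha_n\omega\to\nu$ weakly. Then $K\alpha_n\to K\nu$ uniformly. For large $n$ the segment $p^n+sK\alpha_n$, $0\le s\le1$, therefore lies in $\cO$. It is the orbit of $p^n$ under \eqref{eq:control} for the smooth slope $m_n=\alpha_n/(p^n+sK\alpha_n)$, so appending this slope preserves admissibility. The operators $f\mapsto K(m_nf)$ are uniformly bounded, and for each $s$ they converge strongly to $f\mapsto K\big(f\nu/(p+sK\nu)\big)$. By Gronwall's lemma and dominated convergence, the image of $u^n$ tends to $u_1$.

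(R3) Apply (R2) with $\nu=\sigma'\delta_y$, where $0<\sigma'<\sigma$. The solution is $u_s=u+s\sigma'\frac{u(y)}{p(y)}k_y$, because for this function the ratio $u_s(y)/(p+s\sigma'k_y)(y)$ is constant. Let $\sigma'\to\sigma$.

(R4) If $k_z\ge0$, the value at $z$ of a positive solution of \eqref{eq:control} is nondecreasing. Then $p^n(z)\ge p_0(z)>0$, which contradicts $p(z)=0$. For the second claim, note that $p^n+\sigma k_z\in\cO$ for large $n$. Apply (R3) to $(p^n,u^n)$ and multiply the second component by $p^n(z)/\sigma>0$. This gives
\[
\Big(p^n+\sigma k_z,\ \frac{p^n(z)}{\sigma}u^n+u^n(z)k_z\Big)\in\bR ,
\]
and we let $n\to\infty$.
\end{proof}

To use (R4) we must reach a function $p$ that vanishes at some point $z$, in such a way that $k_z$ points back into $\cO$. This can fail if $p$ has several zeros. A small preliminary perturbation removes the difficulty. We use Mazur's theorem \cite[Theorem 1.20]{Ph}: a continuous convex function on an open convex subset of a separable Banach space is G\^ateaux differentiable at a dense set of points.

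\begin{lemma}\label{lem:touch}
Let $p\in\cO$, and suppose that $k_y$ takes a negative value. There are constants $c,C>0$ and arbitrarily small positive functions $\alpha\in X$ with the following property. For some $\sigma\in(0,C]$, $s\in[0,\infty)$ and $z\in[0,\pi]$, the functions $q=p+K\alpha+\sigma k_y$ and $p_*=E_sq$ satisfy
\[
q\in\overline\cO,\qquad p_*(z)=0,\qquad \ell_{s,z}(k_y)\le-c,\qquad p_*+\sigma'k_z\in\cO\ \text{ for small }\sigma'>0 .
\]
\end{lemma}

\begin{proof}
On a small ball about $0$ in $X$, all the numbers $\ell_{s,x}(p+K\alpha)$ are bounded below by one positive constant. On this ball define
\[
\sigma(\alpha)=\sup\{\sigma\ge0:\ p+K\alpha+\sigma k_y\in\cO\},\qquad q(\alpha)=p+K\alpha+\sigma(\alpha)k_y .
\]
The function $\sigma(\cdot)$ is positive. It is bounded because $k_y$ takes a negative value, and concave because $\cO$ is convex. It is therefore continuous, and $q(\alpha)\in\partial\cO$. By Mazur's theorem, $\sigma(\cdot)$ is G\^ateaux differentiable at arbitrarily small, strictly positive $\alpha$. Fix such an $\alpha$.

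Call $\ell=\ell_{s,x}$ \emph{active} if $\ell(q(\alpha))=0$. For an active form,
\[
\ell(k_y)=-\ell(p+K\alpha)/\sigma(\alpha)\le-c ,
\]
with $c>0$ independent of $\alpha$. Moreover, the nonnegative function $\alpha'\mapsto\ell(q(\alpha'))$ vanishes at $\alpha$, so its derivative there is zero:
\begin{equation}\label{eq:active}
\ell\circ K=-\ell(k_y)\,D\sigma(\alpha).
\end{equation}

The active indices form a nonempty compact set. None of them has $s=\infty$, since $\psi_0(q(\alpha))>0$ by \eqref{eq:psik}. Choose an active index $(s,z)$ with $s$ maximal, and let $p_*=E_sq(\alpha)$. All the forms are nonnegative at $p_*$. By maximality, the only ones that vanish there are the evaluations $\ell_{0,x}$ at the zeros $x$ of $p_*$.

Let $x$ be such a zero. Then $(s,x)$ is active, so by \eqref{eq:active} there is $c_x>0$ with $(E_sKf)(x)=c_x(E_sKf)(z)$ for all $f\in X$. Both $E_s$ and $E_{-s}$ preserve the range of $K$. Hence $(Kf)(x)=c_x(Kf)(z)$ for all $f$, which means that $k_x=c_xk_z$. By symmetry and \eqref{eq:diag},
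\[
k_z(x)=k_x(z)=c_x\,k(z,z)>0 .
\]
Thus every form that vanishes at $p_*$ is positive at $k_z$. By compactness of the index set, $p_*+\sigma'k_z\in\cO$ for small $\sigma'>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
By \eqref{eq:mono}, some $k_y$ takes a negative value. Apply Lemma~\ref{lem:touch} to $p_0$ and $y$. Starting from $(p_0,\one)$, use (R2) with $\nu=\alpha\omega$, then (R3), then (R1). This gives $(p_*,\one)\in\bR$ with $p_*(z)=0$. By (R4), $k_z$ takes a negative value, and
\[
(p_1,k_z)\in\bR\qquad\text{for some }p_1\in\cO .
\]

Now apply Lemma~\ref{lem:touch} to $p_1$ and $z$, and denote the new data by $\alpha,\sigma,q,s,z'$. By (R2), $\bR$ contains a pair $\big(p_1+K\alpha,\ k_z+O(\norm\alpha)\big)$. By (R3) it then contains $(q,u)$, where
\[
u=\Big(1+\sigma\frac{k(z,z)}{p_1(z)}\Big)k_z+O(\norm\alpha).
\]
The factor in parentheses is at least $1$, and the forms $\ell$ are uniformly bounded. Hence $\ell_{s,z'}(u)\le-c+O(\norm\alpha)$, which is negative if $\alpha$ is small enough. By (R1) we have $(E_sq,E_su)\in\bR$. At the point $z'$, the first component of this pair vanishes and the second is negative. So (R4) and (R1) give
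\[
(p_2,-k_{z'})\in\bR\qquad\text{for some }p_2\in\cO .
\]
By \eqref{eq:psik}, $\psi_0(-k_{z'})<0$. Any sufficiently close pair in $\cR$ has the required property.
\end{proof}

\subsection*{Closing the cycle}

We now restore the leak and make the construction periodic. We run the control quickly, except for a long pause at the instant when a push is reversed.

\begin{proposition}\label{prop:cycle}
For some $T>0$ there is a smooth $T$-periodic reversing slope.
\end{proposition}

\begin{proof}
Take the control and the time $s_*$ given by Proposition~\ref{prop:key}. Let $H(s,s')$ be the propagator of $\partial_sv=J\cdot(mv)$ on $C^1(\T)$, so that $H(f\sin)=(Gf)\sin$. Append the slope $m_0$ for a time $\Lambda$. The total propagator is $H_\Lambda=e^{\Lambda W}H(L,0)$.

By Lemma~\ref{lem:base}, $e^{-\gamma\Lambda}e^{\Lambda W}$ converges in norm to the rank-one spectral projection $\Pi$ of $W$, which satisfies $\Pi(f\sin)=\psi_0(f)\,p_0\sin$. The rank-one operator $\Pi H(L,0)$ has the eigenvector $p_0\sin$, with eigenvalue $\psi_0(G(L,0)p_0)>0$. For large $\Lambda$, therefore, $H_\Lambda$ has a simple real eigenvalue $\rho>1$ that strictly dominates the rest of its spectrum in modulus.

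The eigenvector tends to $p_0\sin$ in $C^1$, and it is odd because the eigenvalue is simple. So it has the form $p_\Lambda\sin$ with $p_\Lambda\to p_0$ in $X$. For large $\Lambda$, the orbit of $p_\Lambda$ stays in $\cO$ up to time $L$ because $\cO$ is open, and afterwards because $E_s\cO\subset\cO$. The left eigenvector $\psi$, normalized by $\psi(p_\Lambda\sin)=1$, converges in norm to a form that takes the value $1$ at $p_0\sin$. Hence
\[
e^{-\gamma\Lambda}\,\psi\big(e^{\Lambda W}H(L,s_*)\sin\big)\longrightarrow\psi_0\big(G(L,s_*)\one\big)<0 .
\]
Fix a large $\Lambda$. Denote the extended control by $\tilde m$, its length by $L'$, and its propagator again by $H$. Then $\psi(H(L',s_*)\sin)<0$.

Set $T=\log\rho$. For small $\eta>0$, let $s(t)$ be a smooth nondecreasing map of $[0,T]$ onto $[0,L']$ that equals $s_*$ on $[\eta,T-\eta]$. Define $m(x,t)=s'(t)\,\tilde m(x,s(t))$, and extend it periodically. The propagator of \eqref{eq:lin} is then
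\[
\Phi(t,t')=e^{t'-t}H(s(t),s(t')),\qquad 0\le t'\le t\le T .
\]
Thus $M=H_\Lambda/\rho$, and (C1) and (C2) hold. Finally, $Z(t)=e^{t-T}\psi(H(L',s(t))\sin)$ is bounded independently of $\eta$, and
\[
\lim_{\eta\to0}\int_0^TZ(t)\,dt=(1-e^{-T})\,\psi\big(H(L',s_*)\sin\big)<0 .\qedhere
\]
\end{proof}

\subsection*{Producing a reversing slope with an untuned input}

So far the slope has been chosen freely. We now obtain a reversing slope from the logistic function and a spatially uniform input. Consider equations of the form
\begin{equation}\label{eq:F}
\dot U=-U+J\cdot F(U,t)+b(t).
\end{equation}
We assume that $b$, $F$ and $\partial_uF\ge0$ are bounded, continuous and $T$-periodic in $t$, and that $\partial_uF$ has a modulus of continuity in $u$ that is independent of $t$. An even $T$-periodic solution $U$ is called \emph{reversing} if the slope $\partial_uF(U,t)$ is reversing with $w=-U_x$. This property survives averaging, as we prove in \emph{Supporting information}.

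\begin{lemma}\label{lem:avg}
Let $F_n$ and $F$ be as above, with common bounds and a common modulus of continuity. Suppose that $\int_0^t(F_n-F)(u,s)\,ds\to0$ for every $(u,t)\in\R\times[0,T]$. If \eqref{eq:F} has a reversing solution, then for large $n$ so does the equation with $F_n$ in place of $F$.
\end{lemma}

\begin{proposition}\label{prop:real}
For every sufficiently large $\lambda$ there is a continuous $T$-periodic function $b$ such that
\begin{equation}\label{eq:untuned}
\dot V=-V+J\cdot S(\lambda V)+b(t)
\end{equation}
has a reversing solution $V_0$.
\end{proposition}

\begin{proof}
Take $m$ and $w$ from Proposition~\ref{prop:cycle}, and scale $w$ so that $\int_0^\pi mw\,dx\le1/2$ for all $t$. The function $U(x,t)=\int_x^\pi w(y,t)\,dy$ is even and $2\pi$-periodic in $x$. It maps $[0,\pi]$ homeomorphically onto $[0,U(0,t)]$. The relation
\[
f(U(x,t),t)=m(x,t)
\]
therefore defines a continuous function $f\ge0$ for $0\le u\le U(0,t)$, whose integral in $u$ is at most $1/2$. Extend $f$ to a continuous nonnegative function, $T$-periodic in $t$ and compactly supported in $u$, with $\int_\R f(u,t)\,du=1$. Let $F(u,t)=\int_{-\infty}^uf(\xi,t)\,d\xi$. Since $w$ solves \eqref{eq:lin}, the function $\dot U+U-J\cdot F(U,t)$ has zero $x$-derivative. Call it $b_0(t)$. Then $U$ is a reversing solution of \eqref{eq:F} with $b=b_0$.

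Next, put
\[
F_\lambda(u,t)=\int_\R S(\lambda(u-\xi))\,f(\xi,t)\,d\xi .
\]
This is the convolution of $F$ with the probability density $\lambda S'(\lambda\,\cdot)$. So $F_\lambda\to F$ uniformly, and $\partial_uF_\lambda$ has the same bound and modulus of continuity as $f$. By Lemma~\ref{lem:avg}, the equation with $F_\lambda$ has a reversing solution for all large $\lambda$. Fix such a $\lambda$.

Divide $[0,T]$ into $n$ equal intervals. On the $j$th interval take the quantile function of the probability density $f(\cdot,jT/n)$, with its argument rescaled to that interval. Let $B_n$ be a smooth $T$-periodic function within $1/n$ of the resulting function in $L^1(0,T)$. The functions $F_n(u,t)=S(\lambda(u-B_n(t)))$ have uniformly bounded first and second $u$-derivatives. By Riemann sums, $\int_0^t(F_n-F_\lambda)(u,s)\,ds\to0$. Lemma~\ref{lem:avg} gives a reversing solution $U_n$ for large $n$. Then $V_0=U_n-B_n$ solves \eqref{eq:untuned} with $b=b_0-B_n-\dot B_n$. It has the same slope and the same $x$-derivative as $U_n$, so it is reversing.
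\end{proof}

\subsection*{Stable 90 degrees illusions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the nonmonotone case remains. Take $b$ and $V_0$ from Proposition~\ref{prop:real}, with the associated $\psi$ and $Z$. Set $\varepsilon(t)=\theta+b(t)$. By (C3), we can choose $\theta$ so large that $\varepsilon>0$ and
\begin{equation}\label{eq:kappa}
\kappa=\int_0^T\varepsilon(t)Z(t)\,dt<0 .
\end{equation}
At $\beta=0$, equation \eqref{eq:ring} is \eqref{eq:untuned}.

The period map $P_\beta$ of \eqref{eq:ring} is smooth in the initial condition and in $\beta$, and it preserves the even functions. On these functions $M$ has spectral radius less than $1$. The implicit function theorem therefore continues $V_0$ to an even periodic solution $V_\beta$. By \eqref{eq:rep}, $V_\beta\to V_0$ in $C^2(\T)$, uniformly in time. By (C2), $V_\beta$ is then a periodic tuning curve peaked at $0$ for small $\beta$.

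Its monodromy operator $M_\beta$ has one simple real eigenvalue $\mu_\beta$ near $1$, with left eigenvector $\psi_\beta\to\psi$. The rest of the spectrum stays in a disc of radius less than $1$. The function $w_\beta=-\partial_xV_\beta$ is a periodic solution of the linearized equation with source term $\beta\varepsilon(t)\sin x$, so
\[
w_\beta(0)=M_\beta w_\beta(0)+\beta\int_0^T\varepsilon(t)\,\Phi_\beta(T,t)\sin\,dt .
\]
Applying $\psi_\beta$ and using $\psi_\beta(w_\beta(0))\to1$, we obtain
\[
\mu_\beta=1-\beta\kappa+o(\beta)>1 .
\]
This proves item 2.

The translation $x\mapsto x+\pi$ changes only the sign of $\cos x$ in \eqref{eq:ring}. The same argument therefore continues $V_0(x-\pi,t)$ to a 90 degrees illusion $V^\perp_\beta$, whose critical multiplier is
\begin{equation}\label{eq:mu}
\mu^\perp_\beta=1+\beta\kappa+o(\beta)\in(0,1).
\end{equation}
This proves item 1. Item 3 is proved in \emph{Supporting information}.
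\end{proof}

\section*{Discussion}

The two connectivities studied numerically in \cite{VF} fall on opposite sides of Theorem~\ref{thm:main}. The one-mode connectivity is monotone, so its illusion is unstable under every contrast. The two-mode connectivity has $(J_0,J_1,J_2)=(-1,9,6.66)$, and by Corollary~\ref{cor:two} its illusion can be made stable. The higher Fourier modes were found in \cite{VF} to have little effect on the stationary tuning curves. Under flicker they decide whether the illusion can attract.

The construction also applies to the activity form of the model,
\[
\dot A=-A+S\big[\lambda\big(J\cdot A+\tilde\varepsilon(t)I-\theta\big)\big],\qquad I=1-\beta+\beta\cos x .
\]
Let $\tilde\varepsilon$ be the periodic solution of $\dot{\tilde\varepsilon}+\tilde\varepsilon=\varepsilon$, which is positive. Then $V=J\cdot A+\tilde\varepsilon I-\theta$ solves \eqref{eq:ring}. It follows that $A(t)=\int_{-\infty}^te^{s-t}S(\lambda V^\perp_\beta(s))\,ds$ is an attracting periodic solution with a single peak at $x=\pi$.

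Periodic forcing of neural fields has been studied in other regimes. Bolelli and Prandi \cite{BP} treat scalar fields with contracting dynamics, which have a unique periodic response. Rule, Stoffregen and Ermentrout \cite{RSE} obtain patterns from uniform flicker in a model with two populations. Parks and Kilpatrick \cite{PK} obtain motion against a stroboscopic rotating stimulus in two rings coupled with delays. Nicks et al.\ \cite{Ni} use a planar field with adaptation and spatial forcing to model the orthogonal percepts of Billock and Tsou \cite{BT}. Those percepts resemble ours, but they occur in a part of the visual field adjacent to the stimulus, and we do not claim to explain them.

In physics, motion against a weak steady force is called absolute negative mobility \cite{ERH}. Negative mobility under fast driving has been reported for kinks of the damped double sine-Gordon equation \cite{AQM}, which has inertia. Inequality \eqref{eq:kappa} is an effect of this type in a scalar equation of first order in time. To our knowledge, neither its occurrence in the Ring Model nor the criterion on $J$ has been described before.

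Our result has clear limits. It concerns symmetric, single-peaked illusions, as in \cite{VF}. The construction passes through several limits and gives no estimate of $\lambda_0$, $\theta$, $\beta_0$, or the frequencies present in $\varepsilon$. The gain is high, whereas \cite{VF} argues for a working point near the first bifurcation. We do not know whether a sinusoidal flicker of physiological frequency can have the same effect.

\section*{Conclusion}

Under (H1) and (H2), a positive periodic contrast can stabilize the 90 degrees illusion exactly when the connectivity is not monotone. A monotone connectivity passes the displacement of one level set of the tuning curve to all the others without changing its sign. Any failure of monotonicity, however small, reverses one of these signs. At high gain, a suitable flicker amplifies this reversal until it determines the direction in which the whole curve moves.

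\section*{Supporting information}

\subsection*{Persistence under averaging}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
The functions $D_n(u,t)=\int_0^t(F_n-F)(u,s)\,ds$ and their derivatives $\partial_uD_n$ are uniformly bounded and equicontinuous on $\R\times[0,T]$. Since $D_n\to0$ pointwise, the Arzel\`a--Ascoli theorem shows that both tend to $0$ locally uniformly.

Let $Y(x,s)$ range over a bounded family of functions that are uniformly Lipschitz in $s$. Freeze $Y$ on the intervals of a partition of $[0,T]$, let $n\to\infty$, and then refine the partition. This gives
\begin{equation}\label{eq:freeze}
\int_0^t\partial_u^j(F_n-F)(Y(x,s),s)\,ds\longrightarrow0,\qquad j=0,1,
\end{equation}
uniformly in $x$, $t$ and $Y$. The solutions with initial conditions in a bounded set form such a family.

By \eqref{eq:freeze} with $j=0$ and Gronwall's lemma, the solutions of the $n$th equation converge to those of \eqref{eq:F}, uniformly on $[0,T]$ and on bounded sets of initial conditions. By \eqref{eq:freeze} with $j=1$, their slopes satisfy $\int_0^t(m_n-m)\,ds\to0$ uniformly. Now integrate by parts in Duhamel's formula
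\[
\Phi_n(t,s)v-\Phi(t,s)v=\int_s^t\Phi_n(t,r)\,J\cdot\big[(m_n-m)(r)\,\Phi(r,s)v\big]\,dr .
\]
The propagators and their time derivatives are uniformly bounded, so $\Phi_n\to\Phi$ uniformly in operator norm. Thus the period maps converge in $C^1$ on bounded sets.

Let $U$ be the reversing solution. On the even functions, the derivative of the period map at $U(0)$ has spectral radius less than $1$. This fixed point therefore persists, and for large $n$ we obtain even periodic solutions $U_n\to U$. Their linearized propagators converge to that of $U$. By \eqref{eq:rep} the $U_n$ are bounded in $C^3(\T)$, so they converge in $C^2(\T)$, uniformly in time. Hence $-\partial_xU_n/\sin x$ is strictly positive for large $n$.

The monodromy operator of $U_n$ has one simple eigenvalue near $1$, and the rest of its spectrum lies in the open unit disc. That eigenvalue equals $1$, because $-\partial_xU_n$ is a nonzero periodic solution of the linearized equation. This gives (C1) and (C2). Finally $\psi_n\to\psi$, so $Z_n\to Z$ uniformly, which gives (C3).
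\end{proof}

\subsection*{Convergence toward the illusion}

\begin{proof}[Proof of item 3 of Theorem~\ref{thm:main}]
The points $\Gamma(\varphi)=V_0(\cdot-\varphi,0)$ form a smooth circle of fixed points of $P_0$, and $\Gamma'(0)=w(\cdot,0)$. The slope of $V_0$ is smooth in $x$, so $R=e^TM-\mathrm{Id}$ has a smooth kernel. Hence $\psi=\psi R/(e^T-1)$ has a smooth density, and $\psi_\varphi(f)=\psi(f(\cdot+\varphi))$ depends smoothly on $\varphi$. By the implicit function theorem, each state near the circle can be written, smoothly and uniquely, as
\[
\Gamma(\varphi)+r,\qquad\psi_\varphi(r)=0,\quad r\text{ small}.
\]
Let $(\varphi_n,r_n)$ be the coordinates of the solution at time $nT$, so that $r_0=0$.

Choose $n_0$ such that $M^{n_0}$ has norm at most $1/4$ on $\ker\psi$. As long as $r_n$ is small, Taylor's formula and rotation equivariance give $\norm{r_{n+n_0}}\le\frac12\norm{r_n}+O(\beta)$. Therefore $r_n=O(\beta)$ uniformly in $n$. Since $\psi$ vanishes on even functions,
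\[
\psi_\varphi\big(\partial_\beta P_\beta(\Gamma(\varphi))|_{\beta=0}\big)
=\int_0^T\varepsilon(t)\,\psi\big(\Phi(T,t)[\cos(\cdot+\varphi)-1]\big)\,dt=-\kappa\sin\varphi .
\]
It follows that, uniformly in $n$ and $\varphi_0$,
\[
\varphi_{n+1}=\varphi_n+\beta|\kappa|\sin\varphi_n+O(\beta^2).
\]
For $C$ large and $\beta$ small, a sequence with $C\beta\le|\varphi_0|\le\pi$ thus enters the arc of radius $C\beta$ about $\pi$ and stays there. So the solution eventually remains within $O(\beta)$ of $V^\perp_\beta$.

At time $jn_0T$, write the deviation from $V_\beta^\perp$ as $a_je_\beta+g_j$. Here $e_\beta$ is the unit eigenvector for $\mu_\beta^\perp$, which is odd, and $g_j$ lies in the complementary spectral subspace. By reflection symmetry, $a_{j+1}$ is an odd function of $a_j$ when $g_j=0$. With \eqref{eq:mu}, Taylor's formula gives
\begin{align*}
\norm{g_{j+1}}&\le\tfrac12\norm{g_j}+C_1\big(a_j^2+\norm{g_j}^2\big),\\
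|a_{j+1}|&\le(1-c\beta)|a_j|+C_1\big(|a_j|^3+|a_j|\norm{g_j}+\norm{g_j}^2\big),
\end{align*}
with $c,C_1>0$ independent of $\beta$. Let $\bar a=\limsup|a_j|$ and $\bar g=\limsup\norm{g_j}$, both of which are $O(\beta)$. The first inequality gives $\bar g=O(\bar a^2)$. The second then gives $c\beta\bar a\le O(\bar a^3)\le O(\beta^2)\,\bar a$. For small $\beta$ this forces $\bar a=\bar g=0$.
\end{proof}

\end{document}
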